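Claude

*Autonomous unpublished manuscript*

Research Article

# A Short Convergence Proof of the Scaled Conjugate Gradient Method for Lipschitz Monotone Equations with Convex Constraints

Wang and Guan (2013) combined Andrei's scaled conjugate gradient (SCALCG) direction with the projection method of Solodov and Svaiter. Their main theorem asserts global convergence when the mapping is continuous and monotone on $R^n$, is Lipschitz continuous on the closed convex feasible set, and has a feasible zero. We give a short, self-contained proof for the same algorithm under the same assumptions. The SCALCG direction is continuous in its data and does not change when the secant pair is rescaled. One convergent subsequence therefore replaces the sufficient descent estimate, the norm estimate for the direction, and the explicit lower bound for the step length.

## 1. Introduction

The subject of this paper is the constrained system

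$$F(x)=0,\quad x\in\Omega. \tag{1}$$

Throughout, $\Omega\subseteq R^n$ is nonempty, closed, and convex, and $F:R^n\to R^n$ is continuous and monotone, that is,

$$\langle F(x)-F(y),x-y\rangle\ge 0,\quad \forall x,y\in R^n. \tag{2}$$

The gradient of a differentiable convex function is the basic example. Systems of this kind also occur in compressive sensing [1].

Solodov and Svaiter [2] solved the unconstrained problem by projecting each iterate onto a hyperplane that separates it from the solutions. Wang et al. [3] adapted this technique to convex constraints. Xiao and Zhu [1] used it with a conjugate gradient direction. Wang and Guan [4] used it with the SCALCG direction of Andrei [5, 6], and their convergence theorem [4, Theorem 8] is the result proved here.

The usual analysis of such methods rests on uniform estimates for the direction $d_k$ at the iterate $x_k$, typically

$$F(x_k)^Td_k\le-\delta\|F(x_k)\|^2,\qquad \|d_k\|\le C\|F(x_k)\|. \tag{3}$$

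Gonçalves and Menezes [7] and Ou and Li [8] developed general frameworks based on conditions of this type. Jin et al. [9, Theorem 4.1] and Hamiss et al. [10, Theorem 1] finish their proofs by passing to the limit in the line search along a subsequence. Their arguments are the closest to ours, but they take sufficient descent and bounded directions as inputs.

For SCALCG, those inputs are the laborious part. Babaie-Kafaki [11] repaired the proof of sufficient descent in [5], in the setting of minimization. In [4], the direction is bounded term by term, while $\delta$ is chosen separately for each $k$ in Lemma 4 and later used as if it were independent of $k$. That lemma also applies the Lipschitz condition at a trial point which may lie outside $\Omega$.

We avoid (3) by passing to the limit one stage earlier, in the normalized vectors from which $d_k$ is computed. It is then enough to know the sign of one inner product at the limit, and neither difficulty in [4] arises. The other ingredients are known, and we reprove them. Lemma 1 is the classical positive definiteness of the BFGS update [12, Section 6.1], and Lemma 4 is the standard projection estimate of [2, 3]. The use of continuity and compactness in place of constants follows the pattern of Zangwill's convergence theory [13].

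Section 2 recalls the algorithm and shows that its direction is a descent direction. Section 3 proves the theorem, and Section 4 concludes.

## 2. The Method

We first write Andrei's direction as a function. For $g,s,y\in R^n$ with $y^Ts>0$, put $\theta=s^Ts/y^Ts>0$ and

$$D(g,s,y)=-\theta g+\theta\frac{g^Ts}{y^Ts}\,y-\left[\left(1+\theta\frac{y^Ty}{y^Ts}\right)\frac{g^Ts}{y^Ts}-\theta\frac{g^Ty}{y^Ts}\right]s. \tag{4}$$

This function is continuous where $y^Ts>0$. Multiplying both $s$ and $y$ by $c>0$ changes neither $\theta$ nor any of the three terms, so

$$D(g,cs,cy)=D(g,s,y). \tag{5}$$

With $F_k=F(x_k)$, the directions of Wang and Guan are

$$d_0=-F_0,\qquad d_k=D(F_k,s_{k-1},y_{k-1}),\quad k\ge1. \tag{6}$$

Here $s_k=t_kd_k$, where $t_k$ is the step length chosen below, and

$$y_k=\gamma_k+\left(\|F_k\|+\max\left\{0,-\frac{\gamma_k^Ts_k}{\|s_k\|^2}\right\}\right)s_k,\qquad \gamma_k=F_{k+1}-F_k. \tag{7}$$

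The coefficient of $s_k$ is written $\lambda_k\|F_k\|$ in [4]. The vector $y_k-\|F_k\|s_k$ equals $\gamma_k$ if $\gamma_k^Ts_k\ge0$, and otherwise equals the component of $\gamma_k$ orthogonal to $s_k$. Hence (compare [4, (12) and (46)])

$$y_k^Ts_k\ge\|F_k\|\|s_k\|^2,\qquad \|y_k\|\le\|\gamma_k\|+\|F_k\|\|s_k\|. \tag{8}$$

**Lemma 1.** *If $y^Ts>0$ and $g\ne0$, then $g^TD(g,s,y)<0$.*

*Proof.* Let $\tau=g^Ts/y^Ts$. By (4),

$$\begin{aligned}
g^TD(g,s,y)&=-\theta\|g\|^2+2\theta\tau\,g^Ty-\theta\tau^2\|y\|^2-\tau^2y^Ts\\
&=-\theta\|g-\tau y\|^2-\tau^2y^Ts.
\end{aligned} \tag{9}$$

Both terms in the last line are nonpositive. The first is negative if $\tau=0$, and the second is negative if $\tau\neq0$. □

We now state the algorithm of [4], with $P_\Omega$ denoting the Euclidean projection onto $\Omega$. We also allow the tolerance $\varepsilon=0$, which gives the untruncated sequence.

**Algorithm 2.**

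*Step 0.* Fix $x_0\in\Omega$, $\varepsilon\ge0$, $\sigma,\rho\in(0,1)$, and $\xi>0$. Start with $k=0$.

*Step 1.* If $\|F_k\|\le\varepsilon$, terminate. If not, form $d_k$ from (6).

*Step 2.* Take as $t_k$ the largest $t\in\{\xi,\xi\rho,\xi\rho^2,\ldots\}$ for which

$$-\langle F(x_k+td_k),d_k\rangle\ge\sigma t\|d_k\|^2. \tag{10}$$

Put $s_k=t_kd_k$ and $z_k=x_k+s_k$.

*Step 3.* Put

$$x_{k+1}=P_\Omega[x_k-\alpha_kF(z_k)],\qquad \alpha_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}. \tag{11}$$

*Step 4.* Increase $k$ by one and return to Step 1.

## 3. Convergence Analysis

Besides continuity and monotonicity, the assumptions of [4] are the following.

**Condition A.**

(i) There is $L>0$ such that $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

(ii) The set $S=\{x\in\Omega:F(x)=0\}$ is not empty.

We use one fact about the line search. If $\langle F(x),d\rangle<0$, then

$$-\langle F(x+td),d\rangle>\sigma t\|d\|^2\quad\text{for all sufficiently small }t>0. \tag{12}$$

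Indeed, as $t\to0$ the left side has a positive limit and the right side tends to zero.

**Lemma 3.** *Every iteration of Algorithm 2 that does not terminate in Step 1 can be completed, and it satisfies*

$$\langle F(z_k),x_k-z_k\rangle\ge\sigma\|s_k\|^2>0. \tag{13}$$

*Proof.* We use induction on $k$. If $k\ge1$, then $F_{k-1}\neq0$ and $s_{k-1}\ne0$, so $y_{k-1}^Ts_{k-1}>0$ by (8). Thus $d_k$ is defined, and $F_k^Td_k<0$ by Lemma 1. For $k=0$ this inequality is immediate. In either case $d_k\ne0$, and $t_k$ exists by (12). Multiplying (10) by $t=t_k$ gives (13). In particular, $F(z_k)\ne0$, so $\alpha_k$ is defined and positive. □

**Lemma 4.** *Let $\bar x\in S$ and $h_k=\alpha_k\|F(z_k)\|$. Every completed iteration satisfies*

$$\|x_{k+1}-x_k\|\le\|s_k\|,\qquad \|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-h_k^2. \tag{14}$$

*Proof.* The map $P_\Omega$ is nonexpansive and fixes $x_k$ and $\bar x$. Hence $\|x_{k+1}-x_k\|\le h_k$, and $h_k\le\|s_k\|$ by the Cauchy–Schwarz inequality. By (2) we have $\langle F(z_k),z_k-\bar x\rangle\ge0$, so

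$$\alpha_k\langle F(z_k),x_k-\bar x\rangle\ge\alpha_k\langle F(z_k),x_k-z_k\rangle=h_k^2. \tag{15}$$

Therefore

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x-\alpha_kF(z_k)\|^2\le\|x_k-\bar x\|^2-2h_k^2+h_k^2. \tag{16}$$

□

**Theorem 5.** *Let $F$ be continuous and monotone on $R^n$, and let Condition A hold. If Algorithm 2 generates an infinite sequence $\{x_k\}$, then*

$$\liminf_{k\to\infty}\|F_k\|=0, \tag{17}$$

*and $\{x_k\}$ converges to a point of $S$. In particular, the algorithm terminates whenever $\varepsilon>0$.*

*Proof.* By (14), $\{x_k\}$ is bounded and $h_k\to0$. Suppose that (17) fails, so that $\|F_k\|\ge\eta>0$ for all large $k$. Put $u_k=s_k/\|s_k\|$ and $v_k=y_k/\|s_k\|$. Since $x_k,x_{k+1}\in\Omega$, Condition A and (14) give $\|\gamma_k\|\le L\|s_k\|$. So, for large $k$, (8) yields

$$\|u_k\|=1,\qquad v_k^Tu_k\ge\eta,\qquad \|v_k\|\le L+\|F_k\|. \tag{18}$$

As $\{F_k\}$ is bounded by continuity, there is an infinite set $K$ of indices along which $(x_k,u_{k-1},v_{k-1})$ converges. Its limit $(x,u,v)$ satisfies $F(x)\ne0$ and $v^Tu\ge\eta>0$. By (5) and the continuity of $D$ and $F$,

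$$d_k=D(F_k,u_{k-1},v_{k-1})\longrightarrow d:=D(F(x),u,v),\quad k\in K, \tag{19}$$

and $\langle F(x),d\rangle<0$ by Lemma 1.

Fix a trial step $t=\xi\rho^j$ that satisfies the strict inequality (12) at $(x,d)$. By continuity, the same $t$ satisfies (10) for all large $k\in K$, so $t\le t_k\le\xi$ for these $k$. The points $z_k=x_k+t_kd_k$ are bounded along $K$, and hence so are the vectors $F(z_k)$. For large $k\in K$, (13) now gives

$$\sigma t^2\|d_k\|^2\le\langle F(z_k),x_k-z_k\rangle=h_k\|F(z_k)\|\longrightarrow0. \tag{20}$$

Thus $d=0$, which contradicts $\langle F(x),d\rangle<0$. This proves (17).

By (17), the bounded sequence $\{x_k\}$ has a cluster point $x^*$ with $F(x^*)=0$, and $x^*\in S$ because $\Omega$ is closed. By (14), $\|x_k-x^*\|$ is nonincreasing, so $x_k\to x^*$. □

*Remark 6.* The Lipschitz inequality was applied only to consecutive iterates, and these lie in a bounded subset of $\Omega$ by Lemma 4. So Theorem 5 remains true, with the same proof, if Condition A(i) is weakened to Lipschitz continuity on each bounded subset of $\Omega$. This covers the test problem $F(x)=(e^{x_1}-2,\ldots,e^{x_n}-2)^T$, $\Omega=R^n_+$, of [4, Problem 9], which does not satisfy Condition A(i).

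## 4. Conclusions

We have proved the convergence theorem of Wang and Guan under its original assumptions, using a sum of squares, the projection inequality, and a compactness argument. The scale invariance (5) makes the estimates (3) unnecessary. The proof gives no rate of convergence. Since the algorithm is unchanged, we refer to [4] for numerical experiments.
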